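# A short proof of the complexity theorem for multilevel Monte Carlo learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo learning approximates the expected payoff of a parametric stochastic differential equation (SDE) by a sum of neural networks, one for each discretization level. Gerstner, Harrach, Roth and Simon (2021) bound its training cost in six parameter regimes by adapting both the batch-size and the number of training steps to the level. We show that the second adaptation is unnecessary. If all networks are trained for the same number of steps, the cost is a product of two factors that can be estimated separately. One choice of parameters, one error estimate and one cost estimate then give all six bounds, four of them with fewer logarithmic factors. No independence between the levels is needed.

**Keywords:** multilevel Monte Carlo, neural network training, complexity theorem

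## 1. Introduction

Let $S_y$ solve the SDE
$$
\mathrm dS_y(t)=\mu(S_y,t,y)\,\mathrm dt+\sigma(S_y,t,y)\,\mathrm dB(t),\qquad 0<t\le T,
$$
where $B$ is a Brownian motion and the vector $y$ of model and payoff parameters ranges over a training set $Y$. Given a payoff $V$, the task is to learn the price map $\bar P(y)=\mathbb E[V(S_y(T),y)]$.

Write $P_h(y)$ for the payoff of a path simulated with step-width $h$. Beck et al. (2018) train a network directly on such single paths. Giles (2008) estimates expectations by combining the step-widths $h_l=h_0H^{-l}$, $H>1$, through the *level estimators*
$$
\hat Y_0=P_{h_0},\qquad \hat Y_l=P_{h_l}-P_{h_{l-1}}\quad(l\ge1).
$$
For multilevel approximation of parametric integrals, see also Heinrich (2001). Gerstner et al. (2021) join the two methods. They train a network $\mathcal N_l$ on samples of $\hat Y_l$, using $K_l$ steps with batch-size $M_l$, and approximate $\bar P$ by
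$$
\hat{\mathcal N}=\sum_{l=0}^L\mathcal N_l .
$$

Their Theorem 2.1 bounds the cost of reaching a mean squared error $\epsilon^2$. Its proof, the only one we know of, uses two allocations of the pairs $(K_l,M_l)$: one for the first regime and one for the other five. Each allocation needs two mean estimates and two variance estimates, and each cost expands into four sums.

Our proof takes $K_0=\dots=K_L=K$. The total cost is then $K$ times the cost of one training step on all levels. We choose $K$ to control the optimization error alone. The sampling error then involves $K$ only through a factor common to all levels, so the two choices no longer have to be balanced level by level. Working with root mean squares also removes the separate treatment of means and variances.

The ingredients have precedents. The choice of $L$, the rounding and the geometric sums follow Giles (2008). Teckentrup et al. (2015, proof of Theorem 4.2) add level errors by the triangle inequality, and our batch-sizes are their sample allocation for the convergence rate $1/2$. A cost of the form "iterations times multilevel step" is familiar from multilevel stochastic gradient descent for a single model, see, e.g., Ishikawa (2023). Gerstner et al. themselves use a common $K$ in their first experiment, and in their proof for the three regimes with $\gamma=0$ below. Our contribution is to show that a common $K$ suffices for the whole theorem and reduces its proof to one computation. We use no result from these papers.

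After an example, Section 2 states the theorem. Sections 3 and 4 contain extensions and a conclusion. The complete proof is in the appendix.

### 1.1 Introductory example

The first regime is the one that has its own allocation in the original proof. For $h_l=2^{-l}$, its assumptions say that the discretization error is $O(2^{-L})$ and that level $l$ has training error and cost of the orders
$$
4^{-l}K_l^{-1/2}+2^{-l}K_l^{-1/4}M_l^{-1/2}\qquad\text{and}\qquad 2^lK_lM_l .
$$
Take $K_l=4^L$ and $M_l=\lceil 2^{L-4l/3}\rceil$. The first expression is at most $2^{-L}(4^{-l}+2^{-l/3})$, which sums to $O(2^{-L})$. One step on all levels costs $\sum_{l\le L}2^lM_l=O(2^L)$, and there are $4^L$ steps. Thus an error of order $\epsilon=2^{-L}$ costs $O(\epsilon^{-3})$.

## 2. Multilevel neural network training

We first recall the error sources and then state the theorem.

### 2.1 Error decomposition

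On level $l$, five functions on $Y$ lead from the target to the trained network:

1. the mean $f_l=\mathbb E[\hat Y_l]$;
2. the network of structure $\nu$ that best fits $f_l$;
3. the network of that structure that best fits the single-path data $\hat Y_l$;
4. the network obtained after $K_l$ training steps with the exact loss;
5. the network $\mathcal N_l$ obtained after $K_l$ steps with batches of size $M_l$.

Denote the $L^1(Y)$-distances between consecutive functions by $a_l,b_l,X_l,Z_l$, in this order. The approximation error $a_l$ and the distance $b_l$ are deterministic. The optimization error $X_l$ and the sampling error $Z_l$ are nonnegative random variables. Since $\sum_{l=0}^Lf_l=\mathbb E[P_{h_L}]$, the triangle inequality gives the decomposition of Gerstner et al.,
$$
\|\bar P-\hat{\mathcal N}\|_{L^1}\le\|\bar P-\mathbb E[P_{h_L}]\|_{L^1}+\sum_{l=0}^L(a_l+b_l+X_l+Z_l).\tag{2.1}
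$$
We write $C_l$ for the cost of training $\mathcal N_l$, and $C_{\mathcal N}=\sum_{l=0}^LC_l$.

### 2.2 Complexity theorem

**Theorem 2.1.** *Let $\alpha\ge1/2$, $\beta,\gamma,\eta\ge0$ and $c_1,\dots,c_4>0$. Suppose that, for all levels $l$, all positive integers $K_l,M_l$ and all $\epsilon\in(0,e^{-1})$,*
$$\|\bar P-\mathbb E[P_{h_l}]\|_{L^1}\le c_1h_l^\alpha,\tag{A1}$$
$$a_l\le\epsilon/\sqrt{32},\tag{A2}$$
$$b_l=0,\tag{A3}$$
$$\max\{\mathbb E[X_l]^2,\ \mathbb V[X_l]\}\le c_2^2\,h_l^{2\alpha\gamma}K_l^{-1},\tag{A4}$$
$$\max\{\mathbb E[Z_l]^2,\ \mathbb V[Z_l]\}\le c_3^2\,h_l^{\beta}K_l^{-\eta}M_l^{-1},\tag{A5}$$
*and $C_l\le c_4h_l^{-1}M_lK_l$. The structure $\nu$ may be fixed, or chosen according to the tolerance in (A2) with $c_1,\dots,c_4$ unchanged.*

*Then there is a constant $c_5$ with the following property. For every $\epsilon\in(0,e^{-1})$, one can choose $L$, $M_0,\dots,M_L$ and $K_0=\dots=K_L$ so that*
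$$
\mathbb E\big[\|\bar P-\hat{\mathcal N}\|_{L^1}^2\big]\le\epsilon^2
$$
*and $C_{\mathcal N}/c_5$ is bounded as follows, where $\lambda=|\log\epsilon|>1$.*

| case | $\eta$ | $\gamma$ | $\beta$ | $\alpha$ | bound on $C_{\mathcal N}/c_5$ | bound of Gerstner et al. |
|---|---|---|---|---|---|---|
| 1 | $1/2$ | $2$ | $2$ | $1$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| 2 | $1/2$ | $1$ | $1$ | $1$ | $\epsilon^{-3}\lambda^3$ | $\epsilon^{-3}\lambda^4$ |
| 3 | $1/4$ | $1$ | $1$ | $1$ | $\epsilon^{-3.5}\lambda^3$ | $\epsilon^{-3.5}\lambda^4$ |
| 4 | $0$ | $0$ | $1$ | $1$ | $\epsilon^{-4}\lambda^5$ | $\epsilon^{-4}\lambda^5$ |
| 5 | $0$ | $0$ | $0$ | $1$ | $\epsilon^{-5}\lambda^2$ | $\epsilon^{-5}\lambda^4$ |
| 6 | $0$ | $0$ | $0$ | $1/2$ | $\epsilon^{-6}\lambda^2$ | $\epsilon^{-6}\lambda^4$ |

*Without (A2), the same choice has the same cost bound and satisfies*
$$
\mathbb E\big[\|\bar P-\hat{\mathcal N}\|_{L^1}^2\big]^{1/2}\le\frac\epsilon2+\sum_{l=0}^La_l.\tag{2.2}
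$$

**Proof.** See Appendix A.

**Remark 2.2.** Conditions (A4) and (A5) are the original pairs (A4 i, ii) and (A5 i, ii), with $\rho_l=K_l^{-1/2}$ substituted. The original (A1) is printed with $h_l$ but applied with $h_l^\alpha$. Since $\alpha\le1$ in all six cases, $h_l\le h_0^{1-\alpha}h_l^\alpha$, so both versions are covered.

**Remark 2.3.** We state (A2) level by level, as it is printed in Gerstner et al. Their proof uses it in the form $\sum_{l\le L}a_l\le\epsilon/\sqrt{32}$. By (2.2), the theorem holds under that reading too.

Some control of the sum is necessary: the levelwise inequality at the target tolerance alone does not imply the conclusion. For example, let $Y$ have measure one, let $\mathbb E[P_{h_l}]=\bar P-h_l$, and take $f_l-\epsilon/\sqrt{32}$ for each of the functions 2–5 in Section 2.1. All the inequalities hold at this $\epsilon$, with $\alpha=1$. But the error is $h_L+(L+1)\epsilon/\sqrt{32}$, which exceeds $\epsilon$ for every $L$ once $\epsilon<h_4$.

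## 3. Extensions

The two observations in this section are not needed for the proof.

### 3.1 Individual $K_l$

Level-dependent step numbers cannot extract a better power of $\epsilon$ from the assumed bounds. Suppose an allocation makes the right-hand side of (A1) at level $L$ of order at most $\epsilon$, and those of (A4) and (A5) of order at most $\epsilon^2$. For $\eta\le1$ we then have, up to a constant factor,
$$
h_l^{-1}K_lM_l=h_l^{-1}K_l^{1-\eta}\,(K_l^\eta M_l)\gtrsim h_l^{\beta-1+2\alpha\gamma(1-\eta)}\,\epsilon^{2\eta-4}.
$$
Taking $l=0$ in cases 1–4 and $l=L$ in cases 5 and 6 gives exactly the powers of $\epsilon$ in Theorem 2.1. Within these bounds, a common $K$ therefore loses at most logarithmic factors.

### 3.2 Other exponents, norms and structures

The estimates (2.2) and (A.3) hold for all $\alpha>0$ and $\beta,\gamma,\eta\ge0$, so they give a complexity bound beyond the six listed cases. The networks enter only through (2.1) and the assumptions. Hence $L^1(Y)$ may be replaced throughout by any other norm, and each level may have its own structure $\nu_l$.

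## 4. Conclusion

All six complexity bounds for multilevel Monte Carlo learning are attained by training every level for the same number of steps and varying only the batch-size. This choice factorizes the cost, and the proof then needs only Minkowski's inequality and geometric sums. As in the original theorem, the rates (A4) and (A5) are hypotheses. Establishing them for a concrete optimizer is a separate problem.

## Appendix A. Proof

**Proof of Theorem 2.1.** After rescaling $c_1,\dots,c_4$, we may assume $h_l=H^{-l}$. All sums run over $0\le l\le L$, and $\lesssim$ hides constants independent of $\epsilon$. For a random variable $X$, write $\|X\|_2=\mathbb E[X^2]^{1/2}$.

*Parameters.* Put $\delta=\epsilon/(1+3(c_1+c_2+c_3))$, and let $L$ be the least integer with $h_L^\alpha\le\delta$. Define
$$
G=\sum_l h_l^{\alpha\gamma},\qquad w_l=h_l^{(\beta-1)/3},\qquad W=\sum_l w_l,
$$
and choose
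$$
K_l=K=\big\lceil G^2\delta^{-2}\big\rceil,\qquad M_l=\big\lceil W^2\delta^{2\eta-2}h_lw_l\big\rceil.\tag{A.1}
$$

*Error.* Since $G\ge1$, we have $K^{-\eta}\le\delta^{2\eta}$. Also $h_l^\beta=h_lw_l^3$. A second moment is the squared mean plus the variance, so (A4), (A5) and (A.1) give
$$
\|X_l\|_2\le\sqrt2\,c_2\,\delta\,\frac{h_l^{\alpha\gamma}}G,\qquad
\|Z_l\|_2\le\sqrt2\,c_3\left(\frac{h_lw_l^3\,\delta^{2\eta}}{W^2\delta^{2\eta-2}h_lw_l}\right)^{1/2}=\sqrt2\,c_3\,\delta\,\frac{w_l}W .
$$
The fractions $h_l^{\alpha\gamma}/G$ and $w_l/W$ each sum to one. Minkowski's inequality applied to (2.1), together with (A1) and (A3), therefore yields
$$
\mathbb E\big[\|\bar P-\hat{\mathcal N}\|_{L^1}^2\big]^{1/2}\le(c_1+\sqrt2c_2+\sqrt2c_3)\,\delta+\sum_la_l\le\frac\epsilon2+\sum_la_l .
$$
This is (2.2). As $L$ does not depend on $\nu$, we may use (A2) with tolerance $\epsilon/(L+1)$. Then $\sum_la_l\le\epsilon/\sqrt{32}<\epsilon/2$, and the mean squared error is below $\epsilon^2$.

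*Cost.* The minimality of $L$ gives $H^L<H\delta^{-1/\alpha}$, so $h_L^{-1}\lesssim\epsilon^{-1/\alpha}$ and $L+1\lesssim\lambda$. A geometric sum with fixed ratio different from one is at most a constant times its largest term. Hence
$$
\sum_lh_l^s\lesssim\begin{cases}1,&s>0,\\ \lambda,&s=0,\\ \epsilon^{s/\alpha},&s<0.\end{cases}\tag{A.2}
$$
Using $\lceil x\rceil\le x+1$ in (A.1), and (A.2) with $s=-1$, we obtain
$$
C_{\mathcal N}\le c_4K\sum_l\frac{M_l}{h_l}\le c_4K\Big(W^3\delta^{2\eta-2}+\sum_lh_l^{-1}\Big)\lesssim G^2\epsilon^{-2}\cdot\big(W^3\epsilon^{2\eta-2}+\epsilon^{-1/\alpha}\big).\tag{A.3}
$$
Finally, (A.2) with $s=\alpha\gamma$ and $s=(\beta-1)/3$ bounds the two factors, up to constants, as follows.

| case | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $G^2\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}\lambda^2$ | $\epsilon^{-2}\lambda^2$ | $\epsilon^{-2}\lambda^2$ |
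| $W^3\epsilon^{2\eta-2}+\epsilon^{-1/\alpha}$ | $\epsilon^{-1}$ | $\epsilon^{-1}\lambda^3$ | $\epsilon^{-1.5}\lambda^3$ | $\epsilon^{-2}\lambda^3$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |

The product in each column is the asserted bound. ∎
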